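# A Sharp Cubic Delay Barrier for Anonymous Linear Optimization Protocols on Graphs With Cycles

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article studies how fast a multiagent system can solve an optimization problem with a coupled equality constraint when its constant, heterogeneous communication delays are unknown. We consider protocols that are anonymous, finite-dimensional, and linear time-invariant on quadratic payoffs, start with empty channels, and converge exactly for all connected graphs and all delays. The scattering protocols of Zou et al. are of this kind. We prove that, over delays at most $T$, every such protocol has worst-case exponential rate $O(T^{-3})$ on every graph with a cycle and for every quadratic instance with a nonzero optimum. Next, we construct an echo protocol that attains this order for all strongly convex payoffs with Lipschitz gradients. On trees, it attains order $T^{-1}$ if the aggregate constraint matrix has full row rank, and no protocol in the class does better on all such instances. The rates extend to velocity-free agents and integrator chains. Under a nondegeneracy condition, a slow internal mode persists even with unique identifiers. Finally, we show that the basic protocol of Zou et al. has rate $O(T^{-3})$ already for two agents.**

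***Index Terms*— Communication delays, convergence rate, covering graphs, distributed optimization, lower bounds.**

## I. Introduction

A distributed protocol is easiest to deploy when its agents need to know neither the network nor its delays. Passivity makes such protocols possible. However, convergence for all delays says little about the time needed to converge. If a message takes time $T$ to cross a link, one would hope to gain a digit of accuracy in time proportional to $T$.

Hatanaka et al. [2] used the scattering transformation to make distributed optimization converge under arbitrary constant delays, and further constrained problems were treated in [3]. Zou et al. [1] covered coupled equality constraints for second-order agents, velocity-free agents, and integrator chains. Their protocols use no global parameter of the network, the payoffs, or the delays [1, Remark 3]. These works establish asymptotic convergence and give no rate in terms of the delays.

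Quantitative results are mostly in discrete time. In [4], the inverse spectral gap of a lazy, reversibilized consensus chain was bounded quadratically in the delay. Relaxed ADMM was shown to converge locally linearly over lossy networks in [5], and delay-independent step sizes were obtained in [6]. Known lower bounds concern the number of agents [7] or grow linearly with the delay [8], [9]. In the theory of delay equations, stable periodic orbits are known to attract at rate $O(T^{-3})$ [10]. There, the time-shift symmetry supplies a neutral mode. A strongly convex problem has no such symmetry, so it is not evident that a protocol must have a comparable mode, or that the positions must show it.

We show that one cycle in the graph forces both. The three contributions are as follows.

1) In contrast to the linear bounds in [8] and [9], we prove a cubic bound for all exact anonymous linear protocols (Theorem 1). It holds on every graph with a cycle and for every quadratic instance with a nonzero optimum. It assumes no passivity and allows any finite state and message dimensions. The proof combines Angluin's covering idea [11] with a version of the asymptotics of [10] that allows multiple roots.

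2) Beyond the asymptotic results in [1], [2], and [3], we give one protocol, with the message size of [1], for strongly convex payoffs with Lipschitz gradients. It has delay exponent at most 3 on all connected graphs, and at most 1 on trees with a full-rank constraint (Theorem 2). The exponent 1 is also optimal in the class (Theorem 3), and the basic protocol of [1] misses it (Example 1).

3) We carry the rates over to the other agent models of [1]. We also show that, for agents with invertible state matrices, unique identifiers do not remove the slow internal mode (Theorem 4).

Section II collects preliminaries, and Section III defines the problem. Section IV proves the bounds, and Section V extends them. Section VI gives two examples, and Section VII concludes.

*Notations:* The Laplace variable is $\sigma$, the transform of $f$ is $\hat f$, and $\mathrm i^2=-1$. The all-ones vector is $\mathbf 1$. Exponentials of vectors and the product $\circ$ are entrywise. The constant $C$ may change from line to line.

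## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ nodes. The set $\mathcal E$ contains both directions of each edge, which we call channels. Node $i$ has neighbor set $\mathcal N_i$ and degree $\delta_i$.

Suppose that $\mathcal G$ is connected and that the edge $\{a,b\}$ lies on a cycle. The *cyclic cover* $\mathcal G_N$ has nodes $(i,\nu)\in\mathcal V\times\mathbb Z_N$. It consists of $N$ copies of $\mathcal G$, called sheets, except that $(a,\nu)$ is joined to $(b,\nu+1)$ instead of $(b,\nu)$. It is connected. For $\zeta\ne0$, let $w(\zeta)\in\mathbb C^{\mathcal E}$ equal $\zeta$ on the channel $b\to a$, $\zeta^{-1}$ on $a\to b$, and 1 elsewhere.

A positive integer vector $\mathbf k\in\mathbb Z^{\mathcal E}$ *separates* a polynomial $q(\sigma,w)$ if the substitution $w=\mu^{\mathbf k}$, that is, $w_e=\mu^{k_e}$, merges no two of its monomials. Such a vector exists, since only finitely many hyperplanes must be avoided.

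For a simple root, the next lemma is the familiar large-delay expansion; see [10].

*Lemma 1:* Let $f(\sigma,\mu)$ be a real polynomial with $f(0,1)=0$ and $f(0,\cdot)\not\equiv0$. For all large $\Lambda$, the function $f(\sigma,e^{-\sigma\Lambda})$ has a zero with
$$\sigma=(2\pi\mathrm i+o(1))/\Lambda,\qquad \operatorname{Re}\sigma\ge-C\Lambda^{-3}.$$

*Proof:* Put $\varepsilon=1/\Lambda$, $\sigma=\varepsilon(2\pi\mathrm i+\eta)$, and $f_\varepsilon(\eta)=f(\varepsilon(2\pi\mathrm i+\eta),e^{-\eta})$. The function $f_0$ has a zero of finite order $r\ge1$ at 0. By Rouché's theorem, for small $\varepsilon$ a small fixed disk contains exactly $r$ zeros $\eta_j(\varepsilon)$ of $f_\varepsilon$, and they tend to 0. The sums
$$S_\nu(\varepsilon)=\sum_j\eta_j^\nu=\frac1{2\pi\mathrm i}\oint\eta^\nu\frac{f_\varepsilon'(\eta)}{f_\varepsilon(\eta)}\,d\eta,\qquad \nu=1,2,$$
are analytic in $\varepsilon$ and vanish at 0.

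Let $R(\eta)=\partial_\sigma f(0,e^{-\eta})/f(0,e^{-\eta})=\sum_jR_j\eta^j$. Its Laurent coefficients are real. Differentiating in $\varepsilon$ and integrating by parts gives
$$S_\nu'(0)=-\nu\operatorname{Res}_{0}\big[\eta^{\nu-1}(2\pi\mathrm i+\eta)R(\eta)\big]=-\nu(2\pi\mathrm iR_{-\nu}+R_{-\nu-1}).$$
Therefore,
$$\operatorname{Re}S_1=-R_{-2}\varepsilon+O(\varepsilon^2),\qquad \operatorname{Im}S_2=-4\pi R_{-2}\varepsilon+O(\varepsilon^2).$$

If $R_{-2}=0$, some $\eta_j$ has $\operatorname{Re}\eta_j\ge-C\varepsilon^2$. If $R_{-2}\ne0$, then for all small $\varepsilon>0$ some $\eta_j$ has positive real part. Otherwise, along a sequence $\varepsilon\to0$, we would have
$$|\operatorname{Im}S_2|\le2\max_j|\eta_j|\sum_j|\operatorname{Re}\eta_j|=2\max_j|\eta_j|\,|\operatorname{Re}S_1|=o(\varepsilon),$$
which is a contradiction. In both cases, $\operatorname{Re}\sigma=\varepsilon\operatorname{Re}\eta_j\ge-C\varepsilon^3$. □

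## III. Problem Description

### A. Constrained Optimization

As in [1], agent $i$ obeys $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^d$. It privately holds a payoff $g_i$, a matrix $A_i\in\mathbb R^{l\times d}$, and a vector $b_i\in\mathbb R^l$. We fix $0\le l<d$, where $l=0$ means that there is no constraint. All positions should converge to
$$z^*=\arg\min\Big\{\sum_ig_i(z):\ \sum_iA_iz=\sum_ib_i\Big\}.\tag{1}$$

*Assumption 1:* Problem (1) is feasible.

*Assumption 2:* Each $g_i$ is $\omega$-strongly convex and has an $L$-Lipschitz gradient.

*Assumption 3:* $\mathcal G$ is connected.

Only the Lipschitz condition is additional to [1].

Agent $i$ sends $\phi^\to_{ij}\in\mathbb R^m$ to neighbor $j$ and receives
$$\phi^\leftarrow_{ij}(t)=\phi^\to_{ji}(t-T_{ij}).$$
The channels start empty, so $\phi^\to_{ij}(t)=0$ for $t<0$. The delay vector is $\tau=(T_{ij})\in(0,\infty)^{\mathcal E}$.

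### B. Linear Anti-Delay Protocols

A *quadratic instance* has $g_i(z)=\frac12z^{\mathrm T}Q_iz-c_i^{\mathrm T}z$ with $Q_i\succ0$ and satisfies Assumptions 1–3. The *type* of agent $i$ consists of $\delta_i$, $Q_i$, $A_i$, and its incident edge weights, if any. Its *data* $\theta_i$ consist of $c_i$, $b_i$, and any initial values that the protocol leaves free. The vectors $\phi_i^\to$ and $\phi_i^\leftarrow$ stack its messages in a local ordering of its neighbors.

*Definition 1:* An *anonymous linear protocol* with message dimension $m$ is one for which, on quadratic instances, each controlled agent has the form
$$\dot\xi_i=F_i\xi_i+G_i\begin{bmatrix}\phi_i^\leftarrow\\ \theta_i\end{bmatrix},\quad
\begin{bmatrix}\phi_i^\to\\ x_i\end{bmatrix}=H_i\xi_i+D_i\begin{bmatrix}\phi_i^\leftarrow\\ \theta_i\end{bmatrix},\quad \xi_i(0)=B_i\theta_i.\tag{2}$$
The matrices are real, constant, of finite size, and arbitrary functions of the type. The protocol is *exact* if $x_i(t)\to z^*$ for all $i$, all quadratic instances, all neighbor orderings, and all $\tau$.

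The three protocols of [1] have the form (2) with $m=2(d+l)$, and the theorems of [1] assert their exactness.

*Definition 2:* For a fixed instance and fixed initial values, the rate and the worst-case rate are
$$\rho(\tau)=\sup\{\rho\ge0:\ x_i(t)-z^*=O(e^{-\rho t})\text{ for all }i\},\qquad \rho_*(T)=\inf_{\tau\in(0,T]^{\mathcal E}}\rho(\tau).$$

These rates involve only the positions along one trajectory. A slow mode does not count if it is not excited or does not reach the positions.

### C. Frequency-Domain Problem

Solutions of (2) grow at most exponentially, so their Laplace transforms satisfy
$$\hat\phi^\to=S\hat\phi^\leftarrow+U\theta/\sigma,\qquad \hat x=V\hat\phi^\leftarrow+W\theta/\sigma,\qquad\hat\phi^\leftarrow=\Pi(e^{-\sigma\tau})\hat\phi^\to.$$
Here $S,U,V,W$ are block-diagonal, proper, real rational matrices. The matrix $\Pi(w)$ routes the message on channel $e$ to its receiver and multiplies it by $w_e$.

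Let $\ell^{\mathrm T}x$ be one coordinate of one position, and let $z_\ell^*$ be the same coordinate of $z^*$. Define
$$\Delta(\sigma,w)=\det(I-\Pi S),\qquad
\Psi(\sigma,w)=\det\begin{bmatrix}I-\Pi S&-\Pi U\theta\\ \ell^{\mathrm T}V&\ell^{\mathrm T}W\theta\end{bmatrix}.\tag{3}$$
By the Schur complement formula, $\sigma\ell^{\mathrm T}\hat x=\Psi/\Delta$ at $w=e^{-\sigma\tau}$ for large $\operatorname{Re}\sigma$. Write
$$\Psi/\Delta=p(\sigma,w)/q(\sigma,w)$$
with coprime real polynomials $p,q$. After the denominators in $\sigma$ are cleared, $p$ divides $\Psi$ and $q$ divides $\Delta$. We use three facts.

- **(P1)** The degree of $p$ in each $w_e$ is at most $m$, because $w_e$ enters only $m$ rows in (3), and does so affinely.
- **(P2)** Neither $q(\sigma,0)$ nor $q(\sigma,e^{-\sigma\tau})$ vanishes identically. Indeed, $\Delta(\sigma,0)=1$, and $\Delta(\sigma,e^{-\sigma\tau})\to1$ as $\sigma\to+\infty$.
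- **(P3)** If $\ell^{\mathrm T}x(t)-z_\ell^*=O(e^{-\rho t})$ with $\rho\ge0$, then $\sigma\ell^{\mathrm T}\hat x$ is analytic for $\operatorname{Re}\sigma>-\rho$. By continuation, $p=q\,\sigma\ell^{\mathrm T}\hat x$ there, with $w=e^{-\sigma\tau}$.

For particular delays, a zero of $q$ may be cancelled by $p$. The next lemma shows that this cannot improve the worst case.

*Lemma 2:* Let the protocol be exact. If $q(\sigma_0,e^{-\sigma_0\tau_0})=0$ with $\sigma_0\ne0$ and $\tau_0\in(0,T)^{\mathcal E}$, then $\rho_*(T)\le-\operatorname{Re}\sigma_0$.

*Proof:* By (P2), choose a small disk around $\sigma_0$ whose closure contains neither 0 nor another zero. For complex $\tau$ in a small ball around $\tau_0$, the function $q(\sigma,e^{-\sigma\tau})$ has a constant number $r\ge1$ of zeros $\sigma_j(\tau)$ in this disk. They tend to $\sigma_0$ as $\tau\to\tau_0$. The product
$$\mathcal R(\tau)=\prod_{j=1}^rp\big(\sigma_j(\tau),e^{-\sigma_j(\tau)\tau}\big)$$
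is holomorphic, since the power sums of its factors are contour integrals.

The common zeros of the coprime polynomials $p,q$ have complex dimension at most $|\mathcal E|-1$. The map $(\sigma,\tau)\mapsto(\sigma,e^{-\sigma\tau})$ is locally biholomorphic for $\sigma\ne0$. Hence the preimage of these zeros also has dimension at most $|\mathcal E|-1$, and it cannot project onto a ball in $\mathbb C^{\mathcal E}$. Thus $\mathcal R\not\equiv0$.

Consequently, there are real $\tau$ arbitrarily close to $\tau_0$ with $\mathcal R(\tau)\ne0$. For these, (P3) gives $\rho(\tau)\le-\operatorname{Re}\sigma_1(\tau)$. Let $\tau\to\tau_0$. □

## IV. Main Results

### A. Cubic Barrier on Graphs With Cycles

*Theorem 1:* Consider an exact anonymous linear protocol, a graph that contains a cycle, and a quadratic instance with $z^*\ne0$. There is a constant $C$ such that
$$\rho_*(T)\le CT^{-3}\quad\text{for all sufficiently large }T.$$

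*Proof:* Choose $\ell$ with $z_\ell^*\ne0$, and write $q=\sigma^\kappa q_1$ with $q_1(0,\cdot)\not\equiv0$. The main step is to prove that
$$q_1(0,\mathbf 1)=0.\tag{4}$$

Fix any $\tau$ and put $N=2m+2$. Run the protocol on $\mathcal G_N$, with types, neighbor orderings, and delays copied from $\mathcal G$. For $\zeta^N=1$ with $\zeta\ne1$, give agent $(i,\nu)$ the complex data $\zeta^\nu\theta_i$. The real and imaginary parts of these data define two instances in which the $c$'s and the $b$'s each sum to zero. Both are feasible and have optimum 0. By exactness and linearity, all positions tend to 0.

By uniqueness of solutions, the signals on sheet $\nu$ are $\zeta^\nu$ times those on sheet 0. Thus sheet 0 obeys the equations on $\mathcal G$ with the channels multiplied by $w(\zeta)$. Let $x^\zeta$ denote its positions. As in (P3), for $\operatorname{Re}\sigma>0$,
$$p\big(\sigma,w(\zeta)\circ e^{-\sigma\tau}\big)=\sigma^\kappa q_1\big(\sigma,w(\zeta)\circ e^{-\sigma\tau}\big)\,\sigma\ell^{\mathrm T}\hat x^\zeta(\sigma).\tag{5}$$
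Since $x^\zeta(t)\to0$, the right side is $o(\sigma^\kappa)$ as $\sigma\downarrow0$.

For arbitrary $\zeta\neq0$, expand the left side as $\sum_{j\ge0}P_j(\zeta)\sigma^j$. By (P1), each $\zeta^mP_j(\zeta)$ is a polynomial of degree at most $2m$. For $j\le\kappa$, it vanishes at the $2m+1$ nontrivial $N$th roots of unity. Hence $P_0,\dots,P_\kappa$ vanish identically.

Now take $\zeta=1$. Equation (5) then describes the given instance on $\mathcal G$, for which $\sigma\ell^{\mathrm T}\hat x\to z_\ell^*$. Its left side is $O(\sigma^{\kappa+1})$. Dividing by $\sigma^\kappa$ and letting $\sigma\downarrow0$ gives $q_1(0,\mathbf 1)z_\ell^*=0$, which proves (4).

Let $\mathbf k$ separate $q_1$. Then $f(\sigma,\mu)=q_1(\sigma,\mu^{\mathbf k})$ satisfies the hypotheses of Lemma 1. Put $\Lambda=T/(2\|\mathbf k\|_\infty)$ and $\tau_0=\Lambda\mathbf k$. Lemma 1 gives a zero $\sigma_0\ne0$ of $q(\sigma,e^{-\sigma\tau_0})$ with $\operatorname{Re}\sigma_0\ge-CT^{-3}$. Lemma 2 completes the proof. □

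*Remark 1:* Exactness was used only on $\mathcal G$ and on one graph with $(2m+2)n$ agents. Suppose that a protocol is designed only for networks of at most $\bar n$ agents. It is still subject to the barrier on every graph with a cycle and $n\le\bar n/(2m+2)$. To escape the barrier even on a triangle, its message dimension must therefore grow linearly with $\bar n$.

### B. Echo Protocol Development

Following [1], put $s_i=x_i+v_i$ and introduce a multiplier estimate $\lambda_i\in\mathbb R^l$. Let $y_i=\operatorname{col}(s_i,\lambda_i)$. For each neighbor $j$, agent $i$ stores an incoming wave $\psi_{ij}\in\mathbb R^{d+l}$ and forms
$$\gamma_{ij}=\operatorname{col}(\gamma^s_{ij},\gamma^\lambda_{ij})=\psi_{ij}-y_i,\qquad o_{ij}=y_i-\gamma_{ij}.$$
Each message has two blocks of dimension $d+l$, marked by superscripts 1 and 2. The protocol is
$$\begin{aligned}
u_i&=-v_i-\nabla g_i(s_i)-A_i^{\mathrm T}\lambda_i+\textstyle\sum_{j\in\mathcal N_i}\gamma^s_{ij},\\
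\dot\lambda_i&=A_is_i-b_i+\textstyle\sum_{j\in\mathcal N_i}\gamma^\lambda_{ij},\\
\dot\psi_{ij}&=-\psi_{ij}+\phi^{\leftarrow,2}_{ij},\\
\phi^\to_{ij}&=\operatorname{col}\big(\psi_{ij},\ \tfrac12(o_{ij}+\phi^{\leftarrow,1}_{ij})\big).
\end{aligned}\tag{6}$$

Let $R_{ij}=T_{ij}+T_{ji}$ and $\Phi_i(y_i)=\operatorname{col}(\nabla g_i(s_i)+A_i^{\mathrm T}\lambda_i,\ b_i-A_is_i)$. With $y$ and $\psi$ set to zero for $t<0$, the closed loop consists of $\dot x_i=s_i-x_i$ and
$$\dot y_i=-\Phi_i(y_i)+\sum_{j\in\mathcal N_i}\gamma_{ij},\tag{7a}$$
$$\dot\psi_{ij}(t)=-\psi_{ij}(t)+\tfrac12o_{ji}(t-T_{ij})+\tfrac12\psi_{ij}(t-R_{ij}).\tag{7b}$$

Filtering of waves comes from teleoperation [12], and the average in (7b) is modeled on the relaxation step of ADMM [5]. Here the previous iterate is supplied by an echo from the neighbor. The relaxation therefore acts on the time scale of the round trip, which no agent has to measure.

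*Theorem 2:* Let Assumptions 1–3 hold, and let all delays be at most $T$. From any initial state, protocol (6) gives
$$\|x_i(t)-z^*\|+\|v_i(t)\|\le M\sqrt{1+T}\,\exp\Big(-\frac{ct}{(1+T)^3}\Big).$$
If $\mathcal G$ is a tree and $\sum_iA_i$ has full row rank (or $l=0$), then $(1+T)^3$ can be replaced by $1+T$. The constant $c>0$ depends only on $\mathcal G$, $\omega$, $L$, and the $A_i$. The constant $M$ is independent of the delays.

*Proof:* *Step 1 (equilibria).* Let $X$ stack all $y_i$ and $\psi_{ij}$. At an equilibrium, (7b) gives $\psi_{ij}=o_{ji}$ on every channel. This is equivalent to $y_i=y_j$ and $\gamma_{ij}=-\gamma_{ji}$. Summing (7a) then gives the optimality conditions of (1). Hence the equilibria form the affine set $\mathcal X$ defined by
$$\begin{gathered}s_i=z^*,\qquad y_i=y_j,\qquad\gamma_{ij}=-\gamma_{ji},\\ \textstyle\sum_{j}\gamma_{ij}=\operatorname{col}(\nabla g_i(z^*)+A_i^{\mathrm T}\lambda_i,\ b_i-A_iz^*).\end{gathered}\tag{8}$$
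This set is nonempty. Indeed, (1) has a Lagrange multiplier, and on a connected graph any node vectors with zero sum are the divergence of a flow.

*Step 2 (dissipation).* Let tildes denote deviations from some $X^*\in\mathcal X$, and define
$$Y(t;X^*)=\sum_i\|\tilde y_i\|^2+\sum_{(i,j)\in\mathcal E}\Big(\|\tilde\psi_{ij}\|^2+\frac12\int_{t-T_{ij}}^t\|\tilde o_{ji}\|^2+\frac12\int_{t-R_{ij}}^t\|\tilde\psi_{ij}\|^2\Big).$$
Put $\tilde g_i=\nabla g_i(s_i)-\nabla g_i(z^*)$ and $e_{ij}(t)=\frac12(o_{ji}(t-T_{ij})-\psi_{ij}(t-R_{ij}))$. From (7) and the parallelogram law,
$$\tfrac{d}{dt}\|\tilde y_i\|^2=-2\tilde s_i^{\mathrm T}\tilde g_i+\tfrac12\textstyle\sum_j(\|\tilde\psi_{ij}\|^2-\|\tilde o_{ij}\|^2),$$
$$\tfrac{d}{dt}\|\tilde\psi_{ij}\|^2=\tfrac12\|\tilde o_{ji}(t-T_{ij})\|^2+\tfrac12\|\tilde\psi_{ij}(t-R_{ij})\|^2-\|e_{ij}\|^2-\|\tilde\psi_{ij}\|^2-\|\dot\psi_{ij}\|^2.$$
Adding the derivatives of the integrals gives
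$$\dot Y=-2\sum_i\tilde s_i^{\mathrm T}\tilde g_i-\sum_{(i,j)\in\mathcal E}\big(\|\dot\psi_{ij}\|^2+\|e_{ij}\|^2\big).\tag{9}$$

The right side does not depend on $X^*$. Thus the equilibrium that minimizes $Y(0;\cdot)$ also minimizes $Y(t;\cdot)$ for every $t$. Fix this $X^*$, and write $Y(t)$ for the resulting nonincreasing function.

*Step 3 (signals controlled by the dissipation).* Write $f\approx g$ if
$$\int_{t_0}^\infty\|f-g\|^2dt\le CY(t_0)\quad\text{for all }t_0\ge0,$$
where $C$ depends only on $\mathcal G$, $\omega$, $L$, and the $A_i$. This relation is preserved by sums and by forward time shifts. By (9) and Assumption 2, each of $\tilde s_i$, $\tilde g_i$, $\dot\psi_{ij}$, and $e_{ij}$ is $\approx0$.

We also use a consequence of variation of constants. If $\dot f+\delta_if\approx0$ and $\|f(t)\|^2\le CY(t)$ for all $t\ge0$, then $f\approx0$.

Let $\Gamma_i=\sum_j\tilde\gamma_{ij}=\sum_j\tilde\psi_{ij}-\delta_i\tilde y_i$. Since $\dot\lambda_i=A_i\tilde s_i+\Gamma_i^\lambda$, we have $\dot\Gamma_i^\lambda+\delta_i\Gamma_i^\lambda\approx0$. Hence $\Gamma_i^\lambda\approx0$ and $\dot\lambda_i\approx0$. Next, put $f_i=\Gamma_i^s-A_i^{\mathrm T}\tilde\lambda_i$. Then $\dot s_i=f_i-\tilde g_i$, so $\dot f_i+\delta_if_i\approx0$ and $f_i\approx0$. We have shown that
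$$\dot X\approx0,\qquad\tilde s_i\approx0,\qquad\Gamma_i\approx\operatorname{col}(A_i^{\mathrm T}\tilde\lambda_i,0).\tag{10}$$

By (7b), $\psi_{ij}(t+T_{ij})\approx o_{ji}(t)$ and $\psi_{ij}(t+R_{ij})\approx\psi_{ij}(t)$ on every channel. It follows that $o_{ji}(t+T_{ji})\approx\psi_{ij}(t)$ and $\psi_{ji}(t+T_{ji})\approx o_{ij}(t)$. Their sum and difference give
$$\tilde y_j(t+T_{ji})\approx\tilde y_i(t),\qquad\tilde\gamma_{ji}(t+T_{ji})\approx-\tilde\gamma_{ij}(t).\tag{11}$$

*Step 4 (general graphs).* In $L^2(t_0,\infty)$, we have $\|X(\cdot+h)-X\|\le h\|\dot X\|$ for $h\ge0$. Use this to remove the shifts from (11). Together with (10), it shows that the residuals of the linear equations (8) at $X(t)$ have squared $L^2$ norm at most $C(1+T)^2Y(t_0)$.

Let $X^\circ(t)$ be the orthogonal projection of $X(t)$ onto $\mathcal X$. The distance to the solution set of a consistent linear system is at most a constant times the residual. Therefore,
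$$\int_{t_0}^\infty\|X(t+h)-X^\circ(t)\|^2dt\le C(1+T)^2Y(t_0),\qquad0\le h\le2T.$$
By the minimality in Step 2, every $X'\in\mathcal X$ satisfies
$$Y(t+2T)\le C\|X(t+2T)-X'\|^2+C\int_0^{2T}\|X(t+h)-X'\|^2dh.\tag{12}$$
Take $X'=X^\circ(t)$ and integrate over $t\ge t_0$. The interval $[t_0,t_0+2T]$ contributes at most $2TY(t_0)$ to the integral of $Y$. Hence
$$\int_{t_0}^\infty Y\,dt\le KY(t_0)\tag{13}$$
with $K=C(1+T)^3$.

*Step 5 (trees).* Choose any root $r$, and let $h_i$ be the total delay along the path from $r$ to $i$. By (11), $\tilde y_i(t+h_i)\approx\tilde y_r(t)$. Also, $\tilde\gamma_{ji}(t+h_j)\approx-\tilde\gamma_{ij}(t+h_i)$ whenever $j$ is a child of $i$. The edge terms therefore cancel in pairs, and (10) gives
$$0\approx\sum_i\Gamma_i^s(t+h_i)\approx\Big(\sum_iA_i\Big)^{\mathrm T}\tilde\lambda_r(t).$$
The rank condition yields $\tilde\lambda_r\approx0$. Since $r$ was arbitrary, $\tilde y_i\approx0$ and $\Gamma_i\approx0$ for all $i$. Then (11) gives
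$$\tilde\gamma_{ij}(t)\approx\sum_{k\in\mathcal N_j\setminus\{i\}}\tilde\gamma_{jk}(t+T_{ji}).$$
Induction from the leaves shows that all $\tilde\gamma_{ij}\approx0$, so $X\approx X^*$. Taking $X'=X^*$ in (12) proves (13) with $K=C(1+T)$.

*Step 6 (decay).* We finish with a standard integral inequality argument [13], assuming without loss of generality that $K\ge1$. By (13), $Z(t)=\int_t^\infty Y$ satisfies $\dot Z\le-Z/K$. Hence
$$KY(t+K)\le Z(t)\le KY(0)e^{-t/K},$$
and so $Y(t)\le Y(0)e^{1-t/K}$ for all $t\ge0$. Comparison with any fixed equilibrium gives $Y(0)=O(1+T)$. The claim follows from $\dot x_i=s_i-x_i$ and $v_i=s_i-x_i$. □

### C. Optimality on Trees

*Theorem 3:* For every exact anonymous linear protocol and every connected graph, there is a quadratic instance with $\sum_iA_i$ of full row rank such that $\rho_*(T)\le C/T$ for all sufficiently large $T$.

*Proof:* Take $A_i=[\,0\ \ I_l\,]$, $b_i=0$, and zero free initial values. Let $Q_1=\alpha I$ and $Q_2=\beta I$ with $\alpha,\beta>0$, and let $Q_i=I$ otherwise. Let $c_1$ be the first unit vector, and let the other $c_i$ vanish. If $\ell$ selects a first coordinate, then
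$$z_\ell^*=1/(\alpha+\beta+n-2).$$

We claim that $q$ depends on $w$ for some $\alpha,\beta$. Otherwise, by (P1), $p/q$ is always a polynomial in $w$ of degree at most $m|\mathcal E|$. It then equals its truncated Neumann series
$$\ell^{\mathrm T}W\theta+\sum_{0\le j<m|\mathcal E|}\ell^{\mathrm T}V(\Pi S)^j\Pi U\theta.$$
At $w=e^{-\sigma}\mathbf 1$, this is a sum of a fixed number of products $f(\sigma;\alpha)g(\sigma;\beta)$ whose factors are meromorphic in $\sigma$. Since $(0,\infty)$ is uncountable, there are infinite sets of $\alpha$'s and $\beta$'s on which the pole orders of all factors at $\sigma=0$ are bounded.

On these sets, the constant Laurent coefficient is a sum of boundedly many products of a function of $\alpha$ and a function of $\beta$. By exactness, it equals $1/(\alpha+\beta+n-2)$. This is impossible, because Cauchy matrices of every size are nonsingular. The claim follows.

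Fix an instance for which $q$ depends on $w$. Let $\mathbf k$ separate $q$, and put $f(\sigma,\mu)=q(\sigma,\mu^{\mathbf k})$. By (P2), there is $\Omega>0$ such that $f(\mathrm i\Omega,\cdot)$ is nonconstant and does not vanish at 0. It thus has a root $e^{-\eta_0}$.

Put $\Lambda=T/(2\|\mathbf k\|_\infty)$, and choose $\Omega_\Lambda\in(2\pi/\Lambda)\mathbb Z$ with $\Omega_\Lambda\to\Omega$. By Hurwitz's theorem, $f(\mathrm i\Omega_\Lambda+\eta/\Lambda,e^{-\eta})$ has a zero $\eta\to\eta_0$. Apply Lemma 2 with $\sigma_0=\mathrm i\Omega_\Lambda+\eta/\Lambda$ and $\tau_0=\Lambda\mathbf k$. □

*Remark 2:* Protocol (6) is an exact anonymous linear protocol. For full-rank constraints, Theorems 1–3 therefore determine the best delay exponent that this class can guarantee on each connected graph. It is **1 on trees and 3 on every other graph**. Protocol (6) attains both without knowing which case it is in.

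## V. Extensions

### A. Velocity Absence and Integrator Chains

*Corollary 1:* Let the agents be integrator chains of arbitrary, possibly different, orders that measure only their positions. Theorems 1 and 3 remain valid. The rates of Theorem 2 remain attainable under its hypotheses, with constants that also depend on the orders.

*Proof:* The lower bounds use only the form (2). For the upper bounds, generate $y_i$ internally by (7a), and keep the waves and messages of (6). Steps 1–6 give the same decay of $s_i-z^*$.

An integrator chain is controllable and is observable from $x_i$. It therefore has an exponentially stabilizing linear dynamic output feedback. Feed this controller with $x_i-s_i$. The error $x_i-z^*$, the other chain states, and the controller state then form a fixed exponentially stable system driven by $s_i-z^*$. □

*Remark 3:* If a delay bound $\bar T\ge1$ is known, running the internal generator $\bar T$ times more slowly gives rate $c/\bar T$ on every connected graph. If a spanning tree is known and the constraint has full rank, Theorem 2 gives rate $c/(1+T)$. The cubic barrier is thus the cost of knowing neither.

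### B. Agents With Unique Identifiers

Now let the matrices in (2) also depend on an identifier in $\mathbb N$. Exactness is required only when the identifiers are pairwise distinct. The message dimension $m$ is fixed, but the state dimensions need not be bounded. The next conclusion is weaker than that of Theorem 1: it provides a slow closed-loop mode, but does not assert that the positions show it.

*Theorem 4:* Consider such a protocol with every $F_i$ invertible. Fix a graph with a cycle and a quadratic instance with $z^*\ne0$. There is $r_0$ with the following property. For each assignment of distinct identifiers that are at least $r_0$, and with all delays equal to a sufficiently large $T$, the closed loop has a nonreal characteristic root with $\operatorname{Re}\sigma\ge-CT^{-3}$. The constants may depend on the assignment.

*Proof:* The matrices $S,U,V,W$ are analytic at 0. Letting $\sigma\downarrow0$ therefore shows that, on any graph with distinct identifiers,
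$$\Psi(0,\mathbf 1)=\Delta(0,\mathbf 1)z_\ell^*.\tag{14}$$
Set the free initial values to zero. Let $\Psi_N$ denote $\Psi(0,\mathbf 1)$ for $\mathcal G_N$ with data $\zeta^\nu\theta_i$ and output on sheet 0, where $\zeta^N=1$ and $\zeta\ne1$. By (14) and linearity in the data, $\Psi_N=0$ whenever the identifiers are distinct.

We extend this identity to repeated identifiers. For $i\in\mathcal V$, let $\pi_i(r)$ list all monomials of degree at most $m\delta_i+1$ in the entries of $S_i(0)$, $U_i(0)\theta_i$, $V_i(0)$, and $W_i(0)\theta_i$ for identifier $r$. One agent enters at most $m\delta_i+1$ columns in (3). Hence $\Psi_N$ is multilinear in the vectors $\pi$ of the $Nn$ agents.

The finite-dimensional spaces $\operatorname{span}\{\pi_i(r):r\ge r'\}$ decrease with $r'$. They are therefore constant for $r'\ge r_0$, for some $r_0$ that works for all $i$ and is independent of $N$. For $r\ge r_0$, the vector $\pi_i(r)$ is thus a finite linear combination of vectors $\pi_i(r'')$ with all $r''$ as large as we wish.

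Give each $(i,\nu)$ the identifier of $i$. Expand the $Nn$ vectors using pairwise disjoint sets of identifiers. Every resulting term vanishes, so $\Psi_N=0$ for this repeated assignment too.

Suppose that $\Delta(0,\mathbf 1)\ne0$ on $\mathcal G$. The Laurent polynomial $\Delta(0,w(\zeta))$ then has finitely many zeros. Choose a prime $N\ge2m+2$ such that none of them is an $N$th root of unity. The Fourier transform across sheets decomposes the matrix $I-\Pi S$ of the cover, at $(0,\mathbf 1)$, into the invertible blocks $I-\Pi(w(\zeta))S(0)$.

It follows that $\Psi_N=0$ implies $\Psi(0,w(\zeta))=0$ at all $N-1$ nontrivial roots. Since $\zeta^m\Psi(0,w(\zeta))$ is a polynomial of degree at most $2m$, we obtain $\Psi(0,\mathbf 1)=0$. This contradicts (14) when $z_\ell^*\ne0$.

Hence $\Delta(0,\mathbf 1)=0$, while $\Delta(0,0)=1$. Clear the denominator of $\Delta(\sigma,\mu\mathbf 1)$, which does not vanish at $\sigma=0$, and apply Lemma 1 with $\Lambda=T$. □

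## VI. Analytical Examples

### A. Example 1: Two Agents

Take two agents, $d=1$, $l=0$, $g_i(z)=\frac12(z-1)^2$, zero initial states, and both delays equal to $T$. With unit edge weight and gain $k>1$, protocol (5) of [1] reads
$$u=-kv-(s-1)+\gamma^s,\qquad\dot\beta=\gamma^\beta=s-r^s,\qquad\gamma^s=-\gamma^\beta-(\beta-r^\beta).$$
By symmetry, its scattering relations reduce to $\hat\gamma=-\vartheta\hat r$, where $\vartheta=\tanh(\sigma T/2)$. With $\Theta=\sigma+\vartheta+\sigma\vartheta$, elimination gives
$$\sigma\hat x=\frac{\Theta+\sigma\vartheta^2}{(\sigma^2+(k+1)\sigma+1)(\Theta+\sigma\vartheta^2)+(1+\sigma)\vartheta\Theta}.$$
Near $(\sigma,\vartheta)=(0,0)$, the denominator vanishes on a branch $\vartheta=-\sigma+\sigma^2+O(\sigma^3)$. Solving $\sigma T/2=\pi\mathrm i+\operatorname{artanh}\vartheta$ on this branch gives
$$\sigma=\frac{2\pi\mathrm i}{T+2}-\frac{8\pi^2}{T^3}+O(T^{-4}).$$
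Here $\sigma\vartheta\ne0$, so cancellation would force both $\Theta=0$ and $\sigma\vartheta^2=0$, which is impossible. The rate is therefore at most $(8\pi^2+o(1))T^{-3}$ for every fixed $k$.

On the same instance, Theorem 2 gives protocol (6) a rate of at least $c/(1+T)$. This is an improvement of order $T^2$ with the same message dimension.

### B. Example 2: The Slow Mode on a Cycle

Run (6) on a graph with a cycle, with all delays equal to $T$. Put $\tilde y=0$. Let $\tilde\psi_{ij}$ equal $e^{\sigma t}$ along one orientation of the cycle, $-e^{\sigma t}$ along the other, and 0 elsewhere. This solves the error equations exactly when
$$2(\sigma+1)=e^{-\sigma T}+e^{-2\sigma T}.$$
The root near $2\pi\mathrm i/T$ has real part $-\frac{40\pi^2}{27}T^{-3}+O(T^{-4})$. This circulating wave does not appear in the positions. The example shows why a slow characteristic root alone does not prove Theorem 1, and why the proof uses the reduced denominator $q$ and heterogeneous delays.

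## VII. Conclusion

For exact anonymous linear protocols, one cycle limits the worst-case rate to order $T^{-3}$. The echo protocol attains this order for strongly convex payoffs with Lipschitz gradients, and it attains the optimal order $T^{-1}$ on trees with a full-rank constraint. The lower bounds concern asymptotic exponential rates and do not cover nonlinear or time-varying protocols. Two questions remain open here: the best exponent on trees when $\sum_iA_i$ is rank deficient, and whether unique identifiers can hide the mode of Theorem 4 from the positions.
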